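\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\title{Scalable Semi-Supervised SVM:\\ A Tight Trade-off between Labels and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-supervised support vector machine (S$^3$VM) is meant to replace labels by unlabeled data when the two classes are separated by a low-density gap. Exact training delivers this saving. Scalable solvers reach only a stationary point, and it has been unclear how much of the saving any scalable algorithm can keep. We determine the answer. Suppose the target has margin $\gamma$ and is the only low-density separator. Then one label gives error $\eps$ in time $2^{O(1/\gamma^2)}\poly(1/\eps)$. In contrast, under the exponential time hypothesis, every learner with running time $2^{c/\gamma^2}$ needs $\Omega(1/(\gamma^2\eps))$ labels. Up to a constant, this is the number used by the perceptron, which ignores the unlabeled data. The bound covers arbitrary predictors and learners that know the unlabeled distribution. With a polylogarithmic loss it holds for the Gaussian kernel, and when the density on every competing hyperplane is at least a constant $\kappa$ times its excess error, in units of $1/\gamma$. This last strengthening is nearly the best possible: once $\kappa\ge C\log(1/\eps)$, one label suffices in polynomial time.
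\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\small
\begin{tabular}{lllll}
\toprule
\textbf{Learner} & \textbf{Reference} & \textbf{Separation} & \textbf{Time} & \textbf{Labels}\\
\midrule
Perceptron & \cite{novikoff} & not needed & polynomial & $O(1/(\gamma^2\eps))$\\
TSGS$^3$VM & \cite{geng} & -- & polynomial & no error bound\\
\midrule
Branching S$^3$VM & Theorem \ref{thm:branch} & any $\kappa>0$ & $2^{3/\gamma^2}\cdot$ polynomial & $1$\\
Any (ETH) & Theorem \ref{thm:tight} & $\kappa=\gamma^3$ & $2^{c/\gamma^2}$ & $\Omega(1/(\gamma^2\eps))$\\
Any (ETH) & Theorem \ref{thm:robust} & $\kappa=\kappa_0$ & $2^{\gamma^{-2}/\log^A(1/\gamma)}$ & $\widetilde\Omega(1/(\gamma^2\eps))$\\
Any (NP $\not\subseteq$ P/poly) & Theorem \ref{thm:robust} & $\kappa=\kappa_0$ & polynomial & $\ge\gamma^{-2+\delta}/\eps$\\
Rounding S$^3$VM & Theorem \ref{thm:round} & $\kappa\ge C\log(1/\eps)$ & polynomial & $1$\\
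\bottomrule
\end{tabular}
\caption{Random labels needed for error $\eps$ at margin $\gamma$. The parameter $\kappa$ measures the strength of low-density separation (Assumption \ref{as:sep}). Here $c,\kappa_0,A,C$ are absolute constants and $\delta>0$ is arbitrary.}
\label{tab:main}
\end{table}

Semi-supervised learning (SSL) is attractive because labels are expensive and unlabeled examples are cheap. The semi-supervised support vector machine (S$^3$VM) \cite{bennett,joachims} rests on the idea that the decision boundary passes through a region with few data points. If only one boundary does so, the unlabeled data identify it, and a single label tells which side is positive. A supervised learner for margin $\gamma$ may need order $1/(\gamma^2\eps)$ labels to reach error $\eps$.

This argument concerns the global minimizer of a non-convex objective. Practical solvers use label switching \cite{joachims}, the concave-convex procedure \cite{collobert} or gradient descent \cite{chapelle}. Geng et al.\ \cite{geng} scaled kernel S$^3$VM to millions of points with triply stochastic gradients (TSGS$^3$VM), and proved convergence to a stationary point. Stationarity, however, does not bound the test error.

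Hardness of the objective \cite{karnin} does not decide the matter either, for three reasons.
\textbf{1) The modeling assumption:} hard inputs need not have a unique low-density separator.
\textbf{2) The labels:} a number of labels far below the supervised requirement might guide an algorithm to the right solution.
\textbf{3) The output:} a learner has only to predict well, and it need not minimize this objective or output a hyperplane.
The underlying question is therefore the following.
\begin{quote}
\emph{When the assumption behind S$^3$VM is true, how many labels can a scalable algorithm save?}
\end{quote}

We show that in the worst case it saves at most a constant factor, and we locate the running time and the strength of separation at which this changes. Table \ref{tab:main} lists the results.

\medskip
\noindent\textbf{Novelties.}
\begin{enumerate}
\item We prove an all-or-nothing law. Under the exponential time hypothesis (ETH), the label complexity stays at the supervised value $\Theta(1/(\gamma^2\eps))$ up to time $2^{c/\gamma^2}$. It falls to one at time $2^{O(1/\gamma^2)}\poly(1/\eps)$. Both the label bound and the exponent are tight up to constants.
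\item Up to logarithmic factors, the lower bound survives when every competing hyperplane crosses a dense region, and it extends to the Gaussian kernel. For polynomial-time learners, the exponent $2$ of $1/\gamma$ already follows from NP $\not\subseteq$ P/poly.
\item We identify two ways to save labels in polynomial time. If the separation is stronger by a factor $O(\log(1/\eps))$, one label suffices. If the learner may choose which points are labeled, $O(1/\gamma^2)$ labels suffice for every $\eps$, and this is optimal under ETH.
\end{enumerate}

\section{Related Works}

\paragraph{S$^3$VM Methods.}
Besides the local methods above, there are exact solvers based on semidefinite relaxations \cite{piccialli}. The closest theoretical work is by Karnin et al.\ \cite{karnin}. For the problem of finding the hyperplane furthest from $n$ unlabeled points, they give an $n^{O(1/\gamma^2)}$-time algorithm. By a reduction from 3-SAT they rule out an approximation scheme and show that the exponential dependence on $1/\gamma^2$ is essentially necessary. They also show that a Gaussian combination of hyperplanes keeps most points out of a narrow band. These results concern the margin and not the test error. Our reduction shares their idea of turning variables and clauses into points, and Algorithm \ref{alg:round} is a variant of their rounding. Its error analysis is new.

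\paragraph{The Value of Unlabeled Data.}
The case with no link between the marginal and the labels is studied in \cite{bendavid,golovnev}. Under cluster or compatibility assumptions, unlabeled data can give large savings \cite{rigollet,balcan}. The general bounds of Balcan and Blum \cite{balcan}, and those of Wei et al.\ \cite{wei} under an expansion assumption, presuppose the minimization of an unsupervised loss. Efficient methods are known for special distributions \cite{cao}. Evidence of hardness is known for particular Gaussian models, from low-degree polynomials \cite{azar} and from lattice problems \cite{bruna}. We know of no earlier lower bound that matches the supervised rate for data with a unique low-density separator.

\paragraph{Trade-offs between Samples and Time.}
In supervised learning, such trade-offs were first derived from cryptographic and average-case assumptions \cite{decatur,daniely}. Worst-case assumptions face a known barrier when the predictor is arbitrary \cite{applebaum}. Blanc et al.\ \cite{blanc} obtained trade-offs from NP-hardness for specially built concept classes, by enumerating the few labels that the learner reads. We use the same device. Guessing the updates of an online learner, as in Algorithm \ref{alg:branch}, appears in \cite{dkm}. The principle that a rounding scheme recovers the solution of a sufficiently stable instance is from \cite{mmv}.

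\section{Preliminaries}

\subsection{S$^3$VM Optimization Formulation}
Let $k$ be a kernel with $k(x,x)\le1$, let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and write $k_x=k(x,\cdot)$. Examples $(x,y)$ with $y\in\{\pm1\}$ follow a distribution $P$. Given $m$ labeled examples, the formulation of \cite{geng} minimizes
\begin{equation}\label{eq:obj}
R(f)=\frac12\|f\|^2+\frac{C^l}{m}\sum_{i=1}^m\max\{0,1-y_if(x_i)\}+C^*\,\E\max\{0,1-|f(x)|\}.
\end{equation}
We define the error, and the error up to a global sign, by
\[
\err(f)=P(yf(x)\le0),\qquad \Delta(f)=\min\{\err(f),\err(-f)\}.
\]
With the Gaussian kernel, putting all points in one class already has a large margin. The usual remedy is a balance constraint that fixes the mean of $f$ \cite{chapelle}. Accordingly, the \emph{centered Gaussian kernel} is the one with features $k_x-\E k_x$. Its unit ball is $\{f-\E f:\|f\|\le1\}$.

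\subsection{Learning Model}
A learner is a randomized algorithm. It receives the parameters of the problem, $m$ random labeled examples, and as many unlabeled examples as it has time to read. It outputs an arbitrary predictor, whose evaluation time counts toward the running time. It \emph{succeeds} on $P$ if the predictor has error at most $\eps$ with probability at least $2/3$. Throughout, $\eps\le1/10$.

In the upper bounds we count kernel evaluations and real arithmetic operations. In the lower bounds the learner is a Turing machine that may read real inputs to any precision it has time for. There $\eps=\eps(\gamma)$ is any rational accuracy computable in time $\poly(1/\gamma)$, and success on a class means success on all its members for all sufficiently small $\gamma$.

\subsection{Tools from Complexity Theory}
By ETH we mean its randomized form: for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

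\begin{fact}[\cite{cikp,ipz}]\label{f:eth}
Under ETH there are $c_0>0$ and $C_0\ge1$ with the following property. No algorithm with running time $O(2^{c_0N})$ finds, with probability at least $1/3$, the solution of every uniquely satisfiable 3-CNF with $N$ variables and at most $C_0N$ clauses.
\end{fact}
Indeed, by \cite{cikp}, ETH implies that 3-SAT has a positive exponent $\delta$ even on formulas with at most one solution. The sparsification lemma \cite{ipz} writes such a formula as a disjunction of $2^{\delta N/3}$ formulas on the same variables, each with $O(N)$ clauses. Each of them has at most one solution, so $c_0=\delta/3$ works.

\begin{fact}[Short PCPs of proximity \cite{bss,dinur}]\label{f:pcp}
For every $\theta>0$ there are $\rho>0$, $A_0$ and a polynomial-time map from 3-CNFs $G$ of size $n$ to 3-CNFs $F$ of size $O(n\log^{A_0}n)$ with these properties. The variables of $F$ include those of $G$. Every solution of $G$ extends to a solution of $F$. An assignment that differs from every solution of $G$ on more than a $\theta$ fraction of the variables of $G$ violates at least a $\rho$ fraction of the clauses of $F$.
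\end{fact}

\begin{fact}[\cite{vv}]\label{f:vv}
If polynomial-size circuits find the solution of every uniquely satisfiable 3-CNF, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{fact}

\section{Algorithms and Hard Distributions}

\subsection{Algorithms}
Algorithm \ref{alg:branch} runs the margin perceptron on unlabeled points and tries both labels at each update. Algorithm \ref{alg:round} avoids branching by learning an operator $\Sigma$ in place of $f\otimes f$, since $f(x)^2$ does not depend on the label. In it, $\Pi$ is the Hilbert--Schmidt projection onto the positive semidefinite operators of trace at most one. This projection only lowers eigenvalues, so $\Sigma$ is supported on the span of the points used in updates.

Both algorithms end with the same \emph{sign step}: draw one labeled example $(x,y)$, and output $f$ if $yf(x)>0$ and $-f$ otherwise.

\begin{algorithm}[h]
\caption{Branching S$^3$VM}\label{alg:branch}
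\begin{algorithmic}[1]
\REQUIRE margin $\gamma$, batch size $n$
\STATE Set $K=\lfloor3/\gamma^2\rfloor$ and push $(0,0)$ on a stack
\WHILE{the stack is not empty}
\STATE Pop $(f,j)$ and draw $n$ fresh unlabeled points
\STATE If none has $|f(x)|\le1$, apply the sign step to $f$ and stop
\STATE Otherwise take such a point $x$ and, if $j<K$, push $(f+k_x,j+1)$ and $(f-k_x,j+1)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Rounding S$^3$VM}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE margin $\gamma$, batch size $n$
\STATE Set $\Sigma=0$
\WHILE{a fresh batch of $n$ unlabeled points contains $x$ with $\ip{k_x}{\Sigma k_x}<\gamma^2/2$}
\STATE $\Sigma\leftarrow\Pi\big(\Sigma+\tfrac{\gamma^2}{2}\,k_x\otimes k_x\big)$
\ENDWHILE
\STATE Draw $g\sim N(0,\Sigma)$ and apply the sign step to $g$
\end{algorithmic}
\end{algorithm}

\subsection{Encoding a Formula as Unlabeled Data}\label{sec:hard}
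Put $M=(64\gamma)^{-2}$. The construction takes the following inputs:
\begin{itemize}
\item a 3-CNF $F$ on $V\le M$ variables, with a solution $z\in\{\pm1\}^V$;
\item a distribution on the clauses of $F$, and a nonempty set $J$ of \emph{marked} variables;
\item numbers $p,\theta\in(0,1/2]$.
\end{itemize}
We repeat literals so that each clause has exactly three. Let $e_0,\dots,e_V$ be the standard basis of $\mathbb R^{V+1}$. For a clause $c$, let $a_c$ be the sum of the three vectors $\pm e_i$ given by its literals. An assignment $z'$ has $\ip{z'}{a_c}\ge-1$ if it satisfies $c$, and $\ip{z'}{a_c}=-3$ otherwise.

Let $(\pi_1,\dots,\pi_V)$ be the average of two distributions: a uniform marked variable, and the variable of a uniform literal in a random clause. Put $\pi_0=1$ and $D=\operatorname{diag}\big((1+M\pi_i)^{-1/2}\big)_{i=0}^V$. Draw $s$ uniformly from $[-7/8,7/8]$ and set
\begin{equation}\label{eq:xi}
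\xi=\begin{cases}
e_0 & \text{with probability } 1-p\quad\text{(anchor)},\\
e_j+se_0,\ \ j\text{ uniform in }J & \text{with probability } p(1-\theta)\quad\text{(marked point)},\\
e_i+se_0,\ \ i\sim\pi & \text{with probability } p\theta/2\quad\text{(variable point)},\\
e_0+|s|a_c,\ \ c\text{ a random clause} & \text{with probability } p\theta/2\quad\text{(clause point)}.
\end{cases}
\end{equation}
With a uniform sign $\sigma$, the distribution $P_F$ is the law of
\[
x=\tfrac14\,\sigma D\xi,\qquad y=\sigma\sign\ip{(1,z)}{\xi}.
\]
The two classes have equal mass, and \emph{the marginal of $x$ does not depend on $z$}.

The points lie on line segments. A hyperplane that avoids the variable segments commits to a truth assignment. If that assignment violates a clause, the hyperplane must cut the segment of the clause. The matrix $D$ makes frequently used coordinates expensive in norm, so that few segments can be cut steeply. The anchor makes most random labels uninformative.

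\section{Theoretical Guarantees}
We use two assumptions. Their parameters satisfy $\gamma\in(0,1]$, $t\in(0,1/3]$, $0<\kappa\le1/t$ and $0\le\eps_0\le\eps/8$.

\begin{assumption}[Margin]\label{as:margin}
Some $f^*\in\mathcal H$ with $\|f^*\|\le1$ has $yf^*(x)\ge\gamma$ almost surely.
\end{assumption}

\begin{assumption}[Low-density separation]\label{as:sep}
Every $f\in\mathcal H$ with $\|f\|\le1$ satisfies
\[
P\big(|f(x)|\le t\gamma\big)\ \ge\ \kappa t\,\big(\Delta(f)-\eps_0\big).
\]
\end{assumption}

We call $\{|f|\le t\gamma\}$ the \emph{band} of $f$. Assumption \ref{as:sep} is an isoperimetric inequality: the density in the band, in units of $1/\gamma$, grows with the error at rate $\kappa$. If $\eps_0=0$, the target labeling and its negation are the only ones that can have an empty band.

\begin{remark}
These assumptions make exact S$^3$VM work. Since $R(f^*/\gamma)\le1/(2\gamma^2)$, a global minimizer $f$ of \eqref{eq:obj} has $\|\gamma f\|\le1$ and $P(|f|\le t)\le3/(4\gamma^2C^*)$. Hence $\Delta(f)\le\eps$ as soon as $C^*\ge1/(\gamma^2\kappa t\eps)$.

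The supervised baseline needs only Assumption \ref{as:margin}. The perceptron makes at most $1/\gamma^2$ mistakes \cite{novikoff}, so a random one of its first $m$ iterates has expected error at most $1/(\gamma^2m)$. It therefore succeeds with $\lceil3/(\gamma^2\eps)\rceil$ labels.
\end{remark}

The proofs of the following theorems are in the Appendix.

\begin{theorem}\label{thm:branch}
Under Assumptions \ref{as:margin} and \ref{as:sep}, Algorithm \ref{alg:branch} with $n=\lceil2(K+4)/(\kappa t\eps)\rceil$ succeeds with one label in time $2^{3/\gamma^2}\poly(1/(\gamma\kappa t\eps))$. If it asks for the label of $x$ instead of branching, it succeeds with at most $3/\gamma^2+1$ labels in time $\poly(1/(\gamma\kappa t\eps))$.
\end{theorem}

Our main result is that, below exponential time, the supervised baseline cannot be improved.

\begin{theorem}\label{thm:tight}
Assume ETH. There is $c>0$ such that the following holds for every $\eps=\eps(\gamma)\le c$. Consider the distributions in dimension at most $1/\gamma^2$ that satisfy Assumptions \ref{as:margin} and \ref{as:sep} for the linear kernel, with $\kappa=\gamma^3$, $\eps_0=0$ and every $t\in(0,1/3]$. No learner succeeds on this class using
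\[
\text{time } 2^{c/\gamma^2}\qquad\text{and}\qquad \frac{c}{\gamma^2\eps}\ \text{ random labels}.
\]
This remains true if the learner is given an explicit description of the marginal and may also ask $c/\gamma^2$ arbitrary yes/no questions about the target.
\end{theorem}

\begin{remark}
Let $\log(1/\eps)=o(1/\gamma^2)$. On this class the label complexity is then $\Theta(1/(\gamma^2\eps))$ for every time budget from a fixed polynomial up to $2^{c/\gamma^2}$. It is at most one from time $2^{4/\gamma^2}$ on. With chosen labels, the polynomial-time complexity is $\Theta(1/\gamma^2)$. The lower bound applies to TSGS$^3$VM and to every other solver within the time budget, whatever its kernel, loss or initialization.
\end{remark}

In Theorem \ref{thm:tight} a wrong hyperplane must meet the data, but possibly at low density. The next result makes $\kappa$ an absolute constant.

\begin{theorem}\label{thm:robust}
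There are constants $c,\kappa_0,A>0$ such that the following holds for every $\eps=\eps(\gamma)\le c$. Consider the distributions that satisfy Assumptions \ref{as:margin} and \ref{as:sep} for the linear kernel, with $\kappa=\kappa_0$, $\eps_0=\eps/8$ and every $t\in(0,1/3]$.
\begin{enumerate}
\item[(i)] Assume ETH and put $B=\gamma^{-2}/\log^A(1/\gamma)$. No learner succeeds on this class using time $2^B$, $B/\eps$ random labels and $B$ yes/no questions.
\item[(ii)] Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $\delta>0$. No learner succeeds on this class using time $\poly(1/\gamma)$ and $\gamma^{-2+\delta}/\eps$ random labels.
\end{enumerate}
If $\eps\ge\gamma$, then for each fixed $t\in(0,1/3]$ both statements also hold for the centered Gaussian kernel. In that case the data lie on the unit sphere in dimension $\poly(1/\gamma)$, and the bandwidth depends only on $t$.
\end{theorem}

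The constant $\kappa_0$ cannot be made much larger.

\begin{theorem}\label{thm:round}
There is an absolute constant $C$ such that, under Assumptions \ref{as:margin} and \ref{as:sep} with $\kappa\ge C\log(1/\eps)$, Algorithm \ref{alg:round} with $n=\lceil100\ln(500/\gamma^4)/(\kappa t\eps)\rceil$ succeeds with one label in time $\poly(1/(\gamma\kappa t\eps))$.
\end{theorem}

\begin{remark}
Fix a small $\eps$ and any $t\le1/(C\log(1/\eps))$. By Theorems \ref{thm:robust} and \ref{thm:round}, a constant-factor change in $\kappa$ moves the polynomial-time label complexity from $\widetilde\Theta(1/\gamma^2)$ to one. Without a time limit, one label suffices on both sides, so this transition is purely computational.
\end{remark}

\section{Conclusion}
Low-density separation can reduce the number of labels to one. Under ETH, a subexponential-time learner nevertheless needs as many random labels as the supervised perceptron, up to a constant. Polynomial-time savings return when the separation is strong or the labels can be chosen.

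The lower bounds are conditional and concern the worst case in each class, so they do not preclude gains on particular data sets. Two gaps remain. We do not know the label complexity for $\kappa$ between $\kappa_0$ and $C\log(1/\eps)$, nor whether the logarithmic loss in Theorem \ref{thm:robust}(i) is necessary.

\appendix

\section{Proof of Theorem \ref{thm:branch}}
An update uses a point with $|f(x)|\le1$, so $\|f\pm k_x\|^2\le\|f\|^2+3$. Every node $(f,j)$ thus has $\|f\|\le\sqrt{3j}\le3/\gamma$.

On the branch that uses the true labels, each update raises $\ip{f}{f^*}$ by at least $\gamma$. After $j$ updates we have $j\gamma\le\sqrt{3j}$, so no more than $K$ updates are possible. This branch therefore contains a node whose batch has no point with $|f(x)|\le1$. Hence the algorithm reaches the sign step, at that node or earlier.

Consider a node with $\Delta(f)>\eps$. Assumption \ref{as:sep} applied to $\gamma f/3$ gives
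\[
P(|f(x)|\le1)\ge P(|f(x)|\le3t)\ge\kappa t\eps/2.
\]
The fresh batch misses this set with probability at most $e^{-(K+4)}$. There are fewer than $2^{K+1}$ nodes, so the final $f$ has $\Delta(f)\le\eps$ except with probability $2e^{-4}<0.04$. The sign step then picks the better sign with probability at least $1-\eps\ge0.9$.

With label queries, only the true branch is visited, and the same analysis applies. \done

\section{Proof of Theorem \ref{thm:tight}}
We first verify the assumptions for the distribution of Section \ref{sec:hard}.

\begin{lemma}\label{lem:geom}
For the linear kernel, $P_F$ has $\|x\|\le1$ and satisfies Assumption \ref{as:margin}. It satisfies Assumption \ref{as:sep} for every $t\in(0,1/3]$ in each of the following cases.
\begin{enumerate}
\item[(a)] The solution $z$ is unique, all variables are marked, the clause distribution is uniform on the at most $M$ clauses of $F$, and $\theta=1/2$. Then $\kappa=\gamma^3$ and $\eps_0=0$.
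\item[(b)] For some $\rho\in(0,\theta]$, every assignment that differs from $z$ on more than $\theta|J|$ marked variables violates a random clause with probability at least $\rho$. Then $\kappa=\theta\rho^{3/2}/1000$ and $\eps_0=3\theta p$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
We have $\|\xi\|\le1+21/8<4$ and $\|D\|\le1$, so $\|x\|\le1$. For $w\in\mathbb R^{V+1}$ put $v=2\sqrt M\,Dw$. Then
\begin{equation}\label{eq:v}
\ip wx=8\gamma\sigma\ip v\xi,\qquad 4M\|w\|^2=\sum_{i=0}^V(1+M\pi_i)v_i^2 .
\end{equation}
For $v=(1,z)$ the sum equals $V+1+2M\le4M$, and $|\ip v\xi|\ge1/8$ in all four cases of \eqref{eq:xi}. This proves Assumption \ref{as:margin}.

Now let $\|w\|\le1$. By \eqref{eq:v}, its band is $\{|\ip v\xi|\le t/8\}$. Write $\beta$ for the mass of the band. Also by \eqref{eq:v},
\begin{equation}\label{eq:bounds}
|v_0|\le2,\qquad |v_i|\le2\sqrt M,\qquad \sum_{i\ge1}\pi_iv_i^2\le4,\qquad \E_c\ip v{a_c}^2\le72 .
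\end{equation}
The last bound uses Cauchy--Schwarz and the fact that a random literal has variable $i$ with probability at most $2\pi_i$.

Replacing $w$ by $-w$, we may assume $v_0\ge0$. If $v_0=0$, the anchor lies in the band, so $\beta\ge1/2\ge\kappa t\Delta(w)$. Assume $v_0>0$. The anchor is then classified correctly, so $\Delta(w)\le\err(w)\le p$. It therefore suffices to show
\begin{equation}\label{eq:goal}
\err(w)>\eps_0\quad\Longrightarrow\quad\beta\ge\kappa tp .
\end{equation}

Put $\hat z_i=\sign v_i$, breaking ties arbitrarily. Call variable $i$ \emph{weak} if $|v_i|\le\frac78v_0$. Call clause $c$ \emph{cut} if $v_0+\frac78\ip v{a_c}\le0$. We use three observations.
\begin{enumerate}
\item[(O1)] If $i$ is weak, then $s\mapsto v_i+sv_0$ has a root in $[-7/8,7/8]$ and slope at most $2$. So $e_i+se_0$ lies in the band with probability at least $(t/16)/(7/4)=t/28$. If $i$ is not weak, this function has sign $\hat z_i$ on the whole interval.
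\item[(O2)] If $c$ is cut, then $u\mapsto v_0+u\ip v{a_c}$ has a root in $[0,7/8]$. If also $|\ip v{a_c}|\le L$ with $L\ge1$, then $e_0+|s|a_c$ lies in the band with probability at least $t/(7L)$. If $c$ is not cut, all its points are classified correctly.
\item[(O3)] If $\hat z$ violates $c$ and no variable of $c$ is weak, then $\ip v{a_c}<-\frac{21}8v_0$. Hence $c$ is cut.
\end{enumerate}

\emph{Case (a).} If no variable is weak and no clause is cut, then $\hat z$ satisfies $F$ by (O3). So $\hat z=z$, and $\err(w)=0$ by (O1) and (O2).

If some variable $i$ is weak, then $\pi_i\ge1/(2M)$ and (O1) give $\beta\ge\frac p4\cdot\frac1{2M}\cdot\frac t{28}$. If some clause is cut, then (O2) with $L=6\sqrt M$ gives $\beta\ge\frac p4\cdot\frac1M\cdot\frac t{42\sqrt M}$. Both bounds are at least $pt/(224M^{3/2})\ge\gamma^3tp$. This proves \eqref{eq:goal}.

\emph{Case (b).} Let $\omega$ be the $\pi$-mass of the weak variables. If $\omega\ge\rho/12$, then (O1) gives
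\[
\beta\ge\frac{p\theta}2\cdot\frac\rho{12}\cdot\frac t{28}\ge\kappa tp .
\]
Suppose instead that $\omega<\rho/12$ and $\err(w)>3\theta p$. Let $d$ be the fraction of marked variables on which $\hat z$ differs from $z$. Variable and clause points have total mass $\theta p$, and at most a $2\omega$ fraction of the marked variables is weak. Therefore $\err(w)\le p(\theta+2\omega+d)$, which forces $d>\theta$.

So $\hat z$ violates clauses of mass at least $\rho$. Clauses containing a weak variable have mass at most $6\omega<\rho/2$. By (O3), the cut clauses have mass at least $\rho/2$. By \eqref{eq:bounds} and Markov's inequality, clauses with $|\ip v{a_c}|>17/\sqrt\rho$ have mass less than $\rho/4$. Applying (O2) to the remaining cut clauses gives
\[
\beta\ge\frac{p\theta}2\cdot\frac\rho4\cdot\frac{t\sqrt\rho}{119}\ge\kappa tp .
\]
This proves \eqref{eq:goal}. \done

\medskip
The next lemma turns a learner into a search algorithm. Here $H$ is the binary entropy function, $F$ has size $\poly(1/\gamma)$, and the clause distribution is uniform.

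\begin{lemma}\label{lem:sim}
Let $\alpha\in(0,1/100]$ be a rational constant, $\eps\le\alpha/2$ and $p=\eps/\alpha$. Suppose a learner succeeds on $P_F$ using time $T$, $m$ random labels and $q$ yes/no questions. Then an algorithm that is given $F$ and $J$, but not $z$, can output a list that contains $z|_J$ with probability at least $1/3$, in time
\[
2^{\,10mp+q+H(10\alpha)|J|}\cdot\poly(T,1/\gamma).
\]
The degree of the polynomial in $T$ is an absolute constant.
\end{lemma}

\noindent\textbf{Proof.}
Consider the following ideal experiment. Run the learner with correct labels and answers, and let $h$ be its predictor. For each $j\in J$, draw a fresh marked point $x=\frac14\sigma D(e_j+se_0)$ and set $\tilde z_j=\sigma h(x)$.

The expected number of labeled examples other than the anchor is $mp$. It exceeds $10mp$ with probability at most $1/10$. A marked point has label $\sigma z_j$, and marked points have mass at least $p/2$. So if $h$ has error at most $\eps$, the expected fraction of $j$ with $\tilde z_j\ne z_j$ is at most $2\eps/p=2\alpha$. This fraction exceeds $10\alpha$ with probability at most $1/5$. Thus, with probability at least $2/3-1/10-1/5>1/3$, there are at most $10mp$ non-anchor labels and $\tilde z$ is within distance $10\alpha|J|$ of $z|_J$.

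All points can be sampled without knowing $z$, to whatever precision the learner reads. The anchor's label is the known sign $\sigma$. So the experiment uses $z$ only through the non-anchor labels and the $q$ answers.

The algorithm fixes its random coins and runs the experiment once for every string of $\lfloor10mp\rfloor+q$ bits. It supplies the unknown labels and answers from the string, in order, and abandons any run that exhausts the string or exceeds the time limit. Each completed run contributes the Hamming ball of radius $10\alpha|J|$ around its $\tilde z$. This ball has at most $2^{H(10\alpha)|J|}$ elements. On the event above, one of the runs coincides with the ideal experiment. \done

\medskip
\noindent\textbf{Proof of the theorem.}
Take $c_0,C_0$ from Fact \ref{f:eth}, and fix $\alpha\le1/100$ with $H(10\alpha)\le c_0/2$. Let $F$ be a uniquely satisfiable 3-CNF with $N$ variables and at most $C_0N$ clauses. Put $\gamma=1/(64\lceil\sqrt{C_0N}\rceil)$. Then $M\ge C_0N$, and $\gamma^{-2}\le C_1N$ for a constant $C_1$.

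Form $P_F$ as in Lemma \ref{lem:geom}(a) with $p=\eps/\alpha$, which is allowed if $c\le\alpha/2$. It belongs to the class in the theorem, and its marginal is described explicitly by $F$.

If a learner as in the theorem existed, we could find $z$ by testing each entry of the list from Lemma \ref{lem:sim} against $F$. Since $mp\le cC_1N/\alpha$, the base-two logarithm of the running time would be at most
\[
\frac{10cC_1N}\alpha+cC_1N+\frac{c_0N}2+O(cC_1N+\log N).
\]
For small enough $c$ this is below $c_0N$ for all large $N$, contradicting Fact \ref{f:eth}. \done

\section{Proof of Theorem \ref{thm:robust}}
If ETH holds, choose $\alpha$ as in the previous proof. Otherwise put $\alpha=1/100$. Set $c=\alpha/2$, $p=\eps/\alpha$ and $\theta=\alpha/32$, so that
\begin{equation}\label{eq:slack}
4\theta p=\eps/8 .
\end{equation}
Parts (i) and (ii) each apply Lemma \ref{lem:geom}(b) with a constant $\rho$, which we may decrease so that $\rho\le\theta$. Let $\kappa_1$ be the smaller of the two resulting values of $\kappa$, and put $\kappa_0=\kappa_1/3$.

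\paragraph{Part (i).}
Let $G$ be a formula as in Fact \ref{f:eth}. Apply Fact \ref{f:pcp} with parameter $\theta$ to obtain $F$. Mark the $N$ variables of $G$, and let $z$ be any solution of $F$ that extends the unique solution of $G$. We can choose $\gamma$ with $M\ge V$ and $\gamma^{-2}=\Theta(N\log^{A_0}N)$.

By Lemma \ref{lem:geom}(b) and \eqref{eq:slack}, $P_F$ belongs to the class. With $A=A_0+1$ we have $B=o(N)$. Lemma \ref{lem:sim} would then solve $G$ in time $2^{c_0N/2+o(N)}$, contradicting Fact \ref{f:eth}.

\paragraph{Part (ii).}
Here we cannot enumerate labels. Instead we combine so many formulas that a typical one receives no label at all.

Let $\mathcal G_N$ be the set of uniquely satisfiable 3-CNFs on $N$ variables without repeated clauses. It has $2^{O(N^3)}$ members. Let $b(G)$ be the value of the first variable in the solution of $G$.

Given $G\in\mathcal G_N$, add $N$ marked variables and clauses forcing each of them to equal the first variable. Apply Fact \ref{f:pcp} with parameter $\theta/4$, and call the result a \emph{block}. For large $N$ it has size at most $N^4$. It has a solution whose marked variables all equal $b(G)$, and we fix one such solution for each $G$. There is a constant $\rho'>0$ such that any assignment that is wrong on more than a $\theta/2$ fraction of the marked variables violates a $\rho'$ fraction of the block's clauses.

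Fix an even integer $\ell\ge8/\delta$. Put $L=N^\ell$, and choose $\gamma$ so that $M=N^{\ell+4}$. For $G_1,\dots,G_L\in\mathcal G_N$, let $F$ be the conjunction of their blocks on disjoint variables. A random clause is a uniform clause of a uniform block. An assignment that is wrong on more than a $\theta$ fraction of all marked variables is wrong on more than a $\theta/2$ fraction in at least a $\theta/2$ fraction of the blocks. So Lemma \ref{lem:geom}(b) applies with $\rho=\rho'\theta/2$, and $P_F$ belongs to the class.

Suppose the learner exists, and let $\mu$ be any distribution on $\mathcal G_N$. Draw $G_1,\dots,G_L$ independently from $\mu$ and run the learner on $P_F$. Independently draw a uniform index $l$ and a marked point $x$ of block $l$, with sign $\sigma$. Then $x$ is a random marked point of $P_F$, so
\[
\Pr[\sigma h(x)=b(G_l)]\ge2/3-2\alpha .
\]
Every non-anchor point belongs to exactly one block. Hence block $l$ contains a labeled example with probability at most
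\[
mp/L=O\big(M^{1-\delta/2}/L\big)=O\big(N^{4-\delta(\ell+4)/2}\big)=o(1).
\]
Replace all labels in block $l$ by $+1$. For large $N$ the success probability is still at least $0.6$, and the experiment no longer uses the solution of block $l$.

The formula $G_l$ has law $\mu$ and is independent of $l$, of the other formulas and of the coins. By averaging we may fix all of these, and hard-wire them together with the solutions of the other blocks. This gives a circuit that computes $b(G)$ with probability at least $0.6$ for $G\sim\mu$. Its size is bounded by a polynomial in $N$ that does not depend on $\mu$.

By the minimax principle \cite{yao}, some distribution on such circuits is correct with probability at least $0.6$ on every $G\in\mathcal G_N$. By Hoeffding's inequality and a union bound, some majority of $O(N^3)$ of them is correct on all of $\mathcal G_N$. Renaming variables yields every bit of the solution. Fact \ref{f:vv} then gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

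\paragraph{The Gaussian kernel.}
Lemma \ref{lem:gauss} below transforms each of these distributions into one for the centered Gaussian kernel. It has $\kappa=\kappa_0$ and, by \eqref{eq:slack}, $\eps_0=\eps/8$. The new margin $\gamma'$ is a constant multiple of $\gamma$. So the hypothesis $\eps\ge\gamma'$ gives $p\ge\gamma^2$ for small $\gamma$, as the lemma requires. The transformation is efficient and does not use $z$, and constant factors in $\gamma$ affect neither argument above. \done

\section{Lemma \ref{lem:gauss}}
\begin{lemma}\label{lem:gauss}
Fix $t\in(0,1/3]$, $\theta$ and $\kappa_1\le1$. There is $r\in(0,1/2]$ with the following property. Suppose $p\ge\gamma^2$ and $P_F$ satisfies Assumption \ref{as:sep} for the linear kernel with parameters $t/2$, $\kappa_1$ and $\eps_0=3\theta p$. Map $x$ to the unit vector
\[
\tilde x=\big(x,\ \sqrt{1-\|x\|^2}\;u\big),
\]
where $u$ is an independent uniform standard basis vector of $\mathbb R^{d}$ and $d=\lceil1/(r^4p\gamma^2)\rceil$. Then the law of $(\tilde x,y)$ satisfies Assumptions \ref{as:margin} and \ref{as:sep} for the centered version of $k(\tilde x,\tilde x')=\exp(-r^2\|\tilde x-\tilde x'\|^2/2)$. The parameters are $\gamma'=re^{-r^2/2}\gamma$, $t$, $\kappa=\kappa_1/3$ and $\eps_0=4\theta p$.
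\end{lemma}

\noindent\textbf{Proof.}
Any two features are within distance $2r\le1$, so the centered features have norm at most one. On the unit sphere,
\[
k=e^{-r^2}\big(1+r^2\ip x{x'}+k_1\big),\qquad k_1=e^{r^2\ip{\tilde x}{\tilde x'}}-1-r^2\ip x{x'} .
\]
The Taylor series shows that $k_1$ is positive semidefinite. Since $k$ is a sum of three kernels, its unit ball consists of the functions
\[
f=e^{-r^2/2}\big(b+r\ip wx+g(\tilde x)\big),\qquad b^2+\|w\|^2+\|g\|_{k_1}^2\le1 .
\]
As $\E x=0$, the centered function is
\[
\bar f=re^{-r^2/2}\big(\ip wx+(g-\E g)/r\big).
\]
Taking $g=0$ and $w$ equal to the target proves Assumption \ref{as:margin} with margin $\gamma'$.

We next show that $g$ is small. Fix $x$ in the support and apply \eqref{eq:v} and \eqref{eq:bounds} with $w=x$. For this vector, $|v_0|\le2\sqrt M/(4(1+M))\le32\gamma$. Hence
\[
\E_{x'}\ip x{x'}^2=64\gamma^2\,\E\ip v{\xi'}^2\le64\gamma^2\big(2v_0^2+144p\big)=O(p\gamma^2).
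\]
If $u\ne u'$, then $|k_1|\le r^4\ip x{x'}^2$. If $u=u'$, which has probability $1/d$, then $|k_1|\le3$. For $\|g\|_{k_1}\le1$, the value $\E g^2$ is at most the norm of the integral operator of $k_1$. Schur's test therefore gives
\[
\E g^2\le\sup_{\tilde x}\E_{\tilde x'}|k_1(\tilde x,\tilde x')|=O(r^4p\gamma^2).
\]
By Chebyshev's inequality,
\[
\eta:=P\big(|g-\E g|/r>t\gamma/2\big)=O(r^2p/t^2).
\]
The implied constants are absolute. So we can choose $r$, depending only on $t,\theta,\kappa_1$, such that $4\eta/(\kappa_1t)\le\theta p$.

Put $\beta_w=P(|\ip wx|\le t\gamma/2)$ and $\beta_f=P(|\bar f|\le t\gamma')$. Then $\beta_w\le\beta_f+\eta$. Outside a set of mass $\beta_w+\eta$, the functions $\bar f$ and $\ip wx$ have the same nonzero sign. Consequently
\[
\Delta(\bar f)\le\Delta(w)+\beta_w+\eta\le3\theta p+\frac{3\beta_w}{\kappa_1t}+\eta\le4\theta p+\frac{3\beta_f}{\kappa_1t},
\]
which is Assumption \ref{as:sep}. \done

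\section{Proof of Theorem \ref{thm:round}}
Put $b^2=4\ln(1000/\eps)$ and $a=1/500$. Choose $C$ so that $\kappa\ge272000\,b^2$.

\paragraph{The operator.}
The operator $\Sigma^*=f^*\otimes f^*$ is positive semidefinite, has trace at most one, and satisfies $\ip{k_x}{\Sigma^*k_x}\ge\gamma^2$. So each update lowers $\|\Sigma-\Sigma^*\|_{\mathrm{HS}}^2$ by at least $2(\gamma^2/2)^2-\gamma^4/4=\gamma^4/4$. There are thus at most $4/\gamma^4$ updates, which bounds the running time.

For the final $\Sigma$, put $s(x)^2=\ip{k_x}{\Sigma k_x}$ and $U=\{x:s(x)^2\ge\gamma^2/2\}$. A union bound over at most $5/\gamma^4$ batches shows that $P(U^c)\le\kappa t\eps/100$ with probability at least $0.99$. Fix such a $\Sigma$.

\paragraph{Constant error.}
We have $\E\|g\|^2\le1$ and $g(x)\sim N(0,s(x)^2)$. A standard normal $Z$ satisfies $\Pr(|Z|\le u)\le0.8u$. By Markov's inequality, the bounds
\[
\|g\|\le10,\qquad P\big(x\in U,\ |g(x)|\le as(x)\big)\le0.1,\qquad P\big(x\in U,\ |g(x)|\le10t\gamma\big)\le600t
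\]
fail with probability at most $0.01$, $0.02$ and $0.02$ respectively. Fix $g$ satisfying all three.

Assumption \ref{as:sep} applied to $g/10$ gives $\Delta(g)\le\eps/8+600/\kappa+\eps/100\le0.1$. Changing the sign of $g$ if needed, assume $\err(g)\le0.1$. The set $S=\{x\in U:yg(x)>as(x)\}$ then has mass at least $3/4$.

\paragraph{Error $\eps$.}
We show that this same $g$ has error at most $\eps$. The idea is to perturb $g$ so that each point falls in the band much less often than it is misclassified. Assumption \ref{as:sep} allows this only if the error is tiny.

Let $g'\sim N(0,\Sigma)$ be independent of $g$, and put $h=g+(a/b)g'$. This function is used only in the analysis. For $x\in U$,
\[
\frac{b\,yh(x)}{a\,s(x)}\sim N(\mu(x),1),\qquad \mu(x)=\frac{b\,yg(x)}{a\,s(x)} .
\]
On $S$ we have $\mu>b$, so each point of $S$ is misclassified by $h$ with probability at most $e^{-b^2/2}$. The event $\err(h)\ge1/2$ requires errors of mass $1/4$ inside $S$. It therefore has probability at most $4e^{-b^2/2}$.

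If $\lambda_i$ are the eigenvalues of $\Sigma$, then $\E e^{\|g'\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2$. So $\|g'\|>b$ has probability at most $\sqrt2e^{-b^2/4}$.

Thus, except with probability $6e^{-b^2/4}=0.006\eps$, we have both $\|h\|\le11$ and $\Delta(h)=\err(h)$. Write $\mathcal E=\E_{g'}\err(h)$. Applying Assumption \ref{as:sep} to $h/11$ and averaging gives
\begin{equation}\label{eq:low}
\E_{g'}P\big(|h(x)|\le11t\gamma\big)\ge\kappa t\,\big(\mathcal E-\eps/8-0.006\eps\big).
\end{equation}

We now bound the left side from above. Put $\tau=8000\,tb$. Our choice of $C$ gives $17\tau b\le\kappa t/2\le1/2$. For $x\in U$ we have $11t\gamma b/(as(x))\le\tau$, so
\[
\Pr_{g'}\big(|h(x)|\le11t\gamma\big)\le\Pr(|\mu+Z|\le\tau).
\]
Let $\varphi$ be the standard normal density and $Q(u)=\Pr(Z\ge u)$. The Mills ratio bound says that $\varphi(u)\le(1+u)Q(u)$ for $u\ge0$. If $|\mu|\le2b$, then
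\[
\Pr(|\mu+Z|\le\tau)\le2\tau\varphi(\mu)e^{\tau|\mu|}\le2e\tau(1+2b)\,Q(|\mu|)\le17\tau b\,Q(\mu).
\]
If $|\mu|>2b$, the probability is at most $2\tau\varphi(b)\le\tau e^{-b^2/2}$. Since $Q(\mu(x))$ is the probability that $h$ misclassifies $x$, averaging over $x$ gives
\begin{equation}\label{eq:up}
\E_{g'}P\big(|h(x)|\le11t\gamma\big)\le\frac{\kappa t\eps}{100}+\frac{\kappa t}2\Big(\mathcal E+\frac\eps{1000}\Big).
\end{equation}
Inequalities \eqref{eq:low} and \eqref{eq:up} together give $\mathcal E\le\eps/2$.

By the symmetry of $g'$, a point misclassified by $g$ is misclassified by $h$ with probability at least $1/2$. Hence $\err(g)\le2\mathcal E\le\eps$. The sign step fails with probability at most $\eps\le0.1$, so the total failure probability is at most $0.01+0.05+0.1<1/3$. \done

\begin{thebibliography}{99}
\small
\bibitem{applebaum} B. Applebaum, B. Barak and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. \emph{FOCS}, 2008.
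\bibitem{azar} E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
\bibitem{balcan} M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. \emph{J. ACM}, 57(3), 2010.
\bibitem{bendavid} S. Ben-David, T. Lu and D. P\'al. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. \emph{COLT}, 2008.
\bibitem{bss} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2), 2008.
\bibitem{bennett} K. Bennett and A. Demiriz. Semi-supervised support vector machines. \emph{NIPS}, 1998.
\bib```latex
\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
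\newtheorem{remark}{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\title{Scalable Semi-Supervised SVM:\\ A Tight Trade-off between Labels and Time}
\author{}

\begin{document}
\maketitle

\begin{abstract}
The semi-supervised support vector machine (S$^3$VM) is meant to replace labels by unlabeled data when the two classes are separated by a low-density gap. Exact training delivers this saving. Scalable solvers reach only a stationary point, and it has been unclear how much of the saving any scalable algorithm can keep. We determine the answer in the worst case. Suppose the target has margin $\gamma$ and is the only low-density separator. Then one label gives error $\eps$ in time $2^{O(1/\gamma^2)}\poly(1/\eps)$. In contrast, under the exponential time hypothesis, every learner with running time $2^{c/\gamma^2}$ needs $\Omega(1/(\gamma^2\eps))$ labels. Up to a constant, this is the number used by the perceptron, which ignores the unlabeled data. The bound covers arbitrary predictors and learners that know the unlabeled distribution. With a polylogarithmic loss it holds for the Gaussian kernel, and when the density on every competing hyperplane is at least a constant $\kappa$ times its excess error, in units of $1/\gamma$. This last strengthening is nearly the best possible: once $\kappa\ge C\log(1/\eps)$, one label suffices in polynomial time.
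\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\small
\begin{tabular}{lllll}
\toprule
\textbf{Learner} & \textbf{Reference} & \textbf{Separation} & \textbf{Time} & \textbf{Labels}\\
\midrule
Perceptron & \cite{novikoff} & not needed & polynomial & $O(1/(\gamma^2\eps))$\\
TSGS$^3$VM & \cite{geng} & -- & polynomial & no error bound\\
\midrule
Branching S$^3$VM & Theorem \ref{thm:branch} & any $\kappa>0$ & $2^{3/\gamma^2}\cdot$ polynomial & $1$\\
Any (ETH) & Theorem \ref{thm:tight} & $\kappa=\gamma^3$ & $2^{c/\gamma^2}$ & $\Omega(1/(\gamma^2\eps))$\\
Any (ETH) & Theorem \ref{thm:robust} & $\kappa=\kappa_0$ & $2^{\gamma^{-2}/\log^A(1/\gamma)}$ & $\widetilde\Omega(1/(\gamma^2\eps))$\\
Any (NP $\not\subseteq$ P/poly) & Theorem \ref{thm:robust} & $\kappa=\kappa_0$ & polynomial & $\ge\gamma^{-2+\delta}/\eps$\\
Rounding S$^3$VM & Theorem \ref{thm:round} & $\kappa\ge C\log(1/\eps)$ & polynomial & $1$\\
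\bottomrule
\end{tabular}
\caption{Random labels needed for error $\eps$ at margin $\gamma$. The parameter $\kappa$ measures the strength of low-density separation (Assumption \ref{as:sep}). Here $c,\kappa_0,A,C$ are absolute constants and $\delta>0$ is arbitrary.}
\label{tab:main}
\end{table}

Semi-supervised learning (SSL) is attractive because labels are expensive and unlabeled examples are cheap. The semi-supervised support vector machine (S$^3$VM) \cite{bennett,joachims} rests on the idea that the decision boundary passes through a region with few data points. If only one boundary does so, the unlabeled data identify it, and a single label tells which side is positive. A supervised learner for margin $\gamma$ may need order $1/(\gamma^2\eps)$ labels to reach error $\eps$.

This argument concerns the global minimizer of a non-convex objective. Practical solvers use label switching \cite{joachims}, the concave-convex procedure \cite{collobert} or gradient descent \cite{chapelle}. Geng et al.\ \cite{geng} scaled kernel S$^3$VM to a million points with triply stochastic gradients (TSGS$^3$VM), and proved convergence to a stationary point. Stationarity, however, does not bound the test error.

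Hardness of the objective \cite{karnin} does not decide the matter either, for three reasons.
\textbf{1) The modeling assumption:} hard inputs need not have a unique low-density separator.
\textbf{2) The labels:} a number of labels far below the supervised requirement might guide an algorithm to the right solution.
\textbf{3) The output:} a learner has only to predict well, and it need not minimize this objective or output a hyperplane.
The underlying question is therefore the following.
\begin{quote}
\emph{When the assumption behind S$^3$VM is true, how many labels can a scalable algorithm save?}
\end{quote}

We show that in the worst case it saves at most a constant factor, and we locate the running time and the strength of separation at which this changes. Table \ref{tab:main} lists the results.

\medskip
\noindent\textbf{Novelties.}
\begin{enumerate}
\item We prove an all-or-nothing law. Under the exponential time hypothesis (ETH), the label complexity stays at the supervised value $\Theta(1/(\gamma^2\eps))$ up to time $2^{c/\gamma^2}$. It falls to one at time $2^{O(1/\gamma^2)}\poly(1/\eps)$. Both the label bound and the exponent are tight up to constants.
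\item Up to logarithmic factors, the lower bound survives when every competing hyperplane crosses a dense region, and it extends to the Gaussian kernel. For polynomial-time learners, the exponent $2$ of $1/\gamma$ already follows from NP $\not\subseteq$ P/poly.
\item We identify two ways to save labels in polynomial time. If the separation is stronger by a factor $O(\log(1/\eps))$, one label suffices. If the learner may choose which points are labeled, $O(1/\gamma^2)$ labels suffice for every $\eps$, and this is optimal under ETH.
\end{enumerate}

\section{Related Works}

\paragraph{S$^3$VM Methods.}
Besides the local methods above, there are exact solvers based on semidefinite relaxations \cite{piccialli}. The closest theoretical work is by Karnin et al.\ \cite{karnin}. For the problem of finding the hyperplane furthest from $n$ unlabeled points, they give an $n^{O(1/\gamma^2)}$-time algorithm. By a reduction from 3-SAT they rule out an approximation scheme and show that the exponential dependence on $1/\gamma^2$ is essentially necessary. They also show that a Gaussian combination of hyperplanes keeps most points out of a narrow band. These results concern the margin and not the test error. Our reduction shares their idea of turning variables and clauses into points, and Algorithm \ref{alg:round} is a variant of their rounding. Its error analysis is new.

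\paragraph{The Value of Unlabeled Data.}
The case with no link between the marginal and the labels is studied in \cite{bendavid,golovnev}. Under cluster or compatibility assumptions, unlabeled data can give large savings \cite{rigollet,balcan}. The general bounds of Balcan and Blum \cite{balcan}, and those of Wei et al.\ \cite{wei} under an expansion assumption, presuppose the minimization of an unsupervised loss. Efficient methods are known for special distributions \cite{cao}. Evidence of hardness is known for particular Gaussian models, from low-degree polynomials \cite{azar} and from lattice problems \cite{bruna}. We know of no earlier published lower bound that matches the supervised rate for data with a unique low-density separator.

\paragraph{Trade-offs between Samples and Time.}
In supervised learning, such trade-offs were first derived from cryptographic and average-case assumptions \cite{decatur,daniely}. Worst-case assumptions face a known barrier when the predictor is arbitrary \cite{applebaum}. Blanc et al.\ \cite{blanc} obtained trade-offs from NP-hardness for specially built concept classes, by enumerating the few labels that the learner reads. We use the same device. Guessing the updates of an online learner, as in Algorithm \ref{alg:branch}, appears in \cite{dkm}. The principle that a rounding scheme recovers the solution of a sufficiently stable instance is from \cite{mmv}.

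\section{Preliminaries}

\subsection{S$^3$VM Optimization Formulation}
Let $k$ be a kernel with $k(x,x)\le1$, let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and write $k_x=k(x,\cdot)$. Examples $(x,y)$ with $y\in\{\pm1\}$ follow a distribution $P$. Given $m$ labeled examples, the formulation of \cite{geng} minimizes
\begin{equation}\label{eq:obj}
R(f)=\frac12\|f\|^2+\frac{C^l}{m}\sum_{i=1}^m\max\{0,1-y_if(x_i)\}+C^*\,\E\max\{0,1-|f(x)|\}.
\end{equation}
We define the error, and the error up to a global sign, by
\[
\err(f)=P(yf(x)\le0),\qquad \Delta(f)=\min\{\err(f),\err(-f)\}.
\]
With the Gaussian kernel, putting all points in one class already has a large margin. The usual remedy is a balance constraint that fixes the mean of $f$ \cite{chapelle}. Accordingly, the \emph{centered Gaussian kernel} is the one with features $k_x-\E k_x$. Its unit ball is $\{f-\E f:\|f\|\le1\}$.

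\subsection{Learning Model}
A learner is a randomized algorithm. It receives the parameters of the problem, $m$ random labeled examples, and as many unlabeled examples as it has time to read. It outputs an arbitrary predictor, whose evaluation time counts toward the running time. It \emph{succeeds} on $P$ if the predictor has error at most $\eps$ with probability at least $2/3$. Throughout, $\eps\le1/10$.

In the upper bounds we count kernel evaluations and real arithmetic operations. In the lower bounds the learner is a Turing machine that may read real inputs to any precision it has time for. There $\eps=\eps(\gamma)$ is any rational accuracy computable in time $\poly(1/\gamma)$, and success on a class means success on all its members for all sufficiently small $\gamma$.

\subsection{Tools from Complexity Theory}
By ETH we mean its randomized form: for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

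\begin{fact}[\cite{cikp,ipz}]\label{f:eth}
Under ETH there are $c_0>0$ and $C_0\ge1$ with the following property. No algorithm with running time $O(2^{c_0N})$ finds, with probability at least $1/3$, the solution of every uniquely satisfiable 3-CNF with $N$ variables and at most $C_0N$ clauses.
\end{fact}
Indeed, by \cite{cikp}, ETH implies that 3-SAT has a positive exponent $\delta$ even on formulas with at most one solution. The sparsification lemma \cite{ipz} writes such a formula as a disjunction of $2^{\delta N/3}$ formulas on the same variables, each with $O(N)$ clauses. Each of them has at most one solution, so $c_0=\delta/3$ works.

\begin{fact}[Short PCPs of proximity \cite{bss,dinur}]\label{f:pcp}
For every $\theta>0$ there are $\rho>0$, $A_0$ and a polynomial-time map from 3-CNFs $G$ of size $n$ to 3-CNFs $F$ of size $O(n\log^{A_0}n)$ with these properties. The variables of $F$ include those of $G$. Every solution of $G$ extends to a solution of $F$. An assignment that differs from every solution of $G$ on more than a $\theta$ fraction of the variables of $G$ violates at least a $\rho$ fraction of the clauses of $F$.
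\end{fact}

\begin{fact}[\cite{vv}]\label{f:vv}
If polynomial-size circuits find the solution of every uniquely satisfiable 3-CNF, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{fact}

\section{Algorithms and Hard Distributions}

\subsection{Algorithms}
Algorithm \ref{alg:branch} runs the margin perceptron on unlabeled points and tries both labels at each update. Algorithm \ref{alg:round} avoids branching by learning an operator $\Sigma$ in place of $f\otimes f$, since $f(x)^2$ does not depend on the label. In it, $\Pi$ is the Hilbert--Schmidt projection onto the positive semidefinite operators of trace at most one. This projection only lowers eigenvalues, so $\Sigma$ is supported on the span of the points used in updates.

Both algorithms end with the same \emph{sign step}: draw one labeled example $(x,y)$, and output $f$ if $yf(x)>0$ and $-f$ otherwise.

\begin{algorithm}[h]
\caption{Branching S$^3$VM}\label{alg:branch}
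\begin{algorithmic}[1]
\REQUIRE margin $\gamma$, batch size $n$
\STATE Set $K=\lfloor3/\gamma^2\rfloor$ and push $(0,0)$ on a stack
\WHILE{the stack is not empty}
\STATE Pop $(f,j)$ and draw $n$ fresh unlabeled points
\STATE If none has $|f(x)|\le1$, apply the sign step to $f$ and stop
\STATE Otherwise take such a point $x$ and, if $j<K$, push $(f+k_x,j+1)$ and $(f-k_x,j+1)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Rounding S$^3$VM}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE margin $\gamma$, batch size $n$
\STATE Set $\Sigma=0$
\WHILE{a fresh batch of $n$ unlabeled points contains $x$ with $\ip{k_x}{\Sigma k_x}<\gamma^2/2$}
\STATE $\Sigma\leftarrow\Pi\big(\Sigma+\tfrac{\gamma^2}{2}\,k_x\otimes k_x\big)$
\ENDWHILE
\STATE Draw $g\sim N(0,\Sigma)$ and apply the sign step to $g$
\end{algorithmic}
\end{algorithm}

\subsection{Encoding a Formula as Unlabeled Data}\label{sec:hard}
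Put $M=(64\gamma)^{-2}$. The construction takes the following inputs:
\begin{itemize}
\item a 3-CNF $F$ on $V\le M$ variables, with a solution $z\in\{\pm1\}^V$;
\item a distribution on the clauses of $F$, and a nonempty set $J$ of \emph{marked} variables;
\item numbers $p,\theta\in(0,1/2]$.
\end{itemize}
We repeat literals so that each clause has exactly three. Let $e_0,\dots,e_V$ be the standard basis of $\mathbb R^{V+1}$. For a clause $c$, let $a_c$ be the sum of the three vectors $\pm e_i$ given by its literals. An assignment $z'$ has $\ip{z'}{a_c}\ge-1$ if it satisfies $c$, and $\ip{z'}{a_c}=-3$ otherwise.

Let $(\pi_1,\dots,\pi_V)$ be the average of two distributions: a uniform marked variable, and the variable of a uniform literal in a random clause. Put $\pi_0=1$ and $D=\operatorname{diag}\big((1+M\pi_i)^{-1/2}\big)_{i=0}^V$. Draw $s$ uniformly from $[-7/8,7/8]$ and set
\begin{equation}\label{eq:xi}
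\xi=\begin{cases}
e_0 & \text{with probability } 1-p\quad\text{(anchor)},\\
e_j+se_0,\ \ j\text{ uniform in }J & \text{with probability } p(1-\theta)\quad\text{(marked point)},\\
e_i+se_0,\ \ i\sim\pi & \text{with probability } p\theta/2\quad\text{(variable point)},\\
e_0+|s|a_c,\ \ c\text{ a random clause} & \text{with probability } p\theta/2\quad\text{(clause point)}.
\end{cases}
\end{equation}
With a uniform sign $\sigma$, the distribution $P_F$ is the law of
\[
x=\tfrac14\,\sigma D\xi,\qquad y=\sigma\sign\ip{(1,z)}{\xi}.
\]
The two classes have equal mass, and \emph{the marginal of $x$ does not depend on $z$}.

The points lie on line segments. A hyperplane that avoids the variable segments commits to a truth assignment. If that assignment violates a clause, the hyperplane must cut the segment of the clause. The matrix $D$ makes frequently used coordinates expensive in norm, so that few segments can be cut steeply. The anchor makes most random labels uninformative.

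\section{Theoretical Guarantees}
We use two assumptions. Their parameters satisfy $\gamma\in(0,1]$, $t\in(0,1/3]$, $0<\kappa\le1/t$ and $0\le\eps_0\le\eps/8$.

\begin{assumption}[Margin]\label{as:margin}
Some $f^*\in\mathcal H$ with $\|f^*\|\le1$ has $yf^*(x)\ge\gamma$ almost surely.
\end{assumption}

\begin{assumption}[Low-density separation]\label{as:sep}
Every $f\in\mathcal H$ with $\|f\|\le1$ satisfies
\[
P\big(|f(x)|\le t\gamma\big)\ \ge\ \kappa t\,\big(\Delta(f)-\eps_0\big).
\]
\end{assumption}

We call $\{|f|\le t\gamma\}$ the \emph{band} of $f$. Assumption \ref{as:sep} is an isoperimetric inequality: the density in the band, in units of $1/\gamma$, grows with the error at rate $\kappa$. If $\eps_0=0$, the target labeling and its negation are the only ones that can have an empty band.

\begin{remark}
These assumptions make exact S$^3$VM work. Since $R(f^*/\gamma)\le1/(2\gamma^2)$, a global minimizer $f$ of \eqref{eq:obj} has $\|\gamma f\|\le1$ and $P(|f|\le t)\le3/(4\gamma^2C^*)$. Hence $\Delta(f)\le\eps$ as soon as $C^*\ge1/(\gamma^2\kappa t\eps)$.

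The supervised baseline needs only Assumption \ref{as:margin}. The perceptron makes at most $1/\gamma^2$ mistakes \cite{novikoff}, so a random one of its first $m$ iterates has expected error at most $1/(\gamma^2m)$. It therefore succeeds with $\lceil3/(\gamma^2\eps)\rceil$ labels.
\end{remark}

The proofs of the following theorems are in the Appendix.

\begin{theorem}\label{thm:branch}
Under Assumptions \ref{as:margin} and \ref{as:sep}, Algorithm \ref{alg:branch} with $n=\lceil2(K+4)/(\kappa t\eps)\rceil$ succeeds with one label in time $2^{3/\gamma^2}\poly(1/(\gamma\kappa t\eps))$. If it asks for the label of $x$ instead of branching, it succeeds with at most $3/\gamma^2+1$ labels in time $\poly(1/(\gamma\kappa t\eps))$.
\end{theorem}

Our main result is that, below exponential time, the supervised baseline cannot be improved.

\begin{theorem}\label{thm:tight}
Assume ETH. There is $c>0$ such that the following holds for every $\eps=\eps(\gamma)\le c$. Consider the distributions in dimension at most $1/\gamma^2$ that satisfy Assumptions \ref{as:margin} and \ref{as:sep} for the linear kernel, with $\kappa=\gamma^3$, $\eps_0=0$ and every $t\in(0,1/3]$. No learner succeeds on this class using
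\[
\text{time } 2^{c/\gamma^2}\qquad\text{and}\qquad \frac{c}{\gamma^2\eps}\ \text{ random labels}.
\]
This remains true if the learner is given an explicit description of the marginal and may also ask $c/\gamma^2$ arbitrary yes/no questions about the target.
\end{theorem}

\begin{remark}
Let $\log(1/\eps)=o(1/\gamma^2)$. On this class the label complexity is then $\Theta(1/(\gamma^2\eps))$ for every time budget from a fixed polynomial up to $2^{c/\gamma^2}$. It is at most one from time $2^{4/\gamma^2}$ on. With chosen labels, the polynomial-time complexity is $\Theta(1/\gamma^2)$. The lower bound applies to TSGS$^3$VM and to every other solver within the time budget, whatever its kernel, loss or initialization.
\end{remark}

In Theorem \ref{thm:tight} a wrong hyperplane must meet the data, but possibly at low density. The next result makes $\kappa$ an absolute constant.

\begin{theorem}\label{thm:robust}
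There are constants $c,\kappa_0,A>0$ such that the following holds for every $\eps=\eps(\gamma)\le c$. Consider the distributions that satisfy Assumptions \ref{as:margin} and \ref{as:sep} for the linear kernel, with $\kappa=\kappa_0$, $\eps_0=\eps/8$ and every $t\in(0,1/3]$.
\begin{enumerate}
\item[(i)] Assume ETH and put $B=\gamma^{-2}/\log^A(1/\gamma)$. No learner succeeds on this class using time $2^B$, $B/\eps$ random labels and $B$ yes/no questions.
\item[(ii)] Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and let $\delta>0$. No learner succeeds on this class using time $\poly(1/\gamma)$ and $\gamma^{-2+\delta}/\eps$ random labels.
\end{enumerate}
If $\eps\ge\gamma$, then for each fixed $t\in(0,1/3]$ both statements also hold for the centered Gaussian kernel. In that case the data lie on the unit sphere in dimension $\poly(1/\gamma)$, and the bandwidth depends only on $t$.
\end{theorem}

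The constant $\kappa_0$ cannot be raised beyond $O(\log(1/\eps))$.

\begin{theorem}\label{thm:round}
There is an absolute constant $C$ such that, under Assumptions \ref{as:margin} and \ref{as:sep} with $\kappa\ge C\log(1/\eps)$, Algorithm \ref{alg:round} with $n=\lceil100\ln(500/\gamma^4)/(\kappa t\eps)\rceil$ succeeds with one label in time $\poly(1/(\gamma\kappa t\eps))$.
\end{theorem}

\begin{remark}
Fix a small $\eps$ and any $t\le1/(C\log(1/\eps))$. By Theorems \ref{thm:robust} and \ref{thm:round}, under ETH a constant-factor change in $\kappa$ moves the polynomial-time label complexity from $\widetilde\Theta(1/\gamma^2)$ to one. Without a time limit, one label suffices on both sides, so this transition is purely computational.
\end{remark}

\section{Conclusion}
Low-density separation can reduce the number of labels to one. Under ETH, a subexponential-time learner nevertheless needs as many random labels as the supervised perceptron, up to a constant. Polynomial-time savings return when the separation is strong or the labels can be chosen.

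The lower bounds are conditional and concern the worst case in each class, so they do not preclude gains on particular data sets. Two gaps remain. We do not know the label complexity for $\kappa$ between $\kappa_0$ and $C\log(1/\eps)$, nor whether the logarithmic loss in Theorem \ref{thm:robust}(i) is necessary.

\appendix

\section{Proof of Theorem \ref{thm:branch}}
An update uses a point with $|f(x)|\le1$, so $\|f\pm k_x\|^2\le\|f\|^2+3$. Every node $(f,j)$ thus has $\|f\|\le\sqrt{3j}\le3/\gamma$.

On the branch that uses the true labels, each update raises $\ip{f}{f^*}$ by at least $\gamma$. After $j$ updates we have $j\gamma\le\sqrt{3j}$, so no more than $K$ updates are possible. This branch therefore contains a node whose batch has no point with $|f(x)|\le1$. Hence the algorithm reaches the sign step, at that node or earlier.

Consider a node with $\Delta(f)>\eps$. Assumption \ref{as:sep} applied to $\gamma f/3$ gives
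\[
P(|f(x)|\le1)\ge P(|f(x)|\le3t)\ge\kappa t\eps/2.
\]
The fresh batch misses this set with probability at most $e^{-(K+4)}$. There are fewer than $2^{K+1}$ nodes, so the final $f$ has $\Delta(f)\le\eps$ except with probability $2e^{-4}<0.04$. The sign step then picks the better sign with probability at least $1-\eps\ge0.9$.

With label queries, only the true branch is visited, and the same analysis applies. \done

\section{Proof of Theorem \ref{thm:tight}}
We first verify the assumptions for the distribution of Section \ref{sec:hard}.

\begin{lemma}\label{lem:geom}
For the linear kernel, $P_F$ has $\|x\|\le1$ and satisfies Assumption \ref{as:margin}. It satisfies Assumption \ref{as:sep} for every $t\in(0,1/3]$ in each of the following cases.
\begin{enumerate}
\item[(a)] The solution $z$ is unique, all variables are marked, the clause distribution is uniform on the at most $M$ clauses of $F$, and $\theta=1/2$. Then $\kappa=\gamma^3$ and $\eps_0=0$.
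\item[(b)] For some $\rho\in(0,\theta]$, every assignment that differs from $z$ on more than $\theta|J|$ marked variables violates a random clause with probability at least $\rho$. Then $\kappa=\theta\rho^{3/2}/1000$ and $\eps_0=3\theta p$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
We have $\|\xi\|\le1+21/8<4$ and $\|D\|\le1$, so $\|x\|\le1$. For $w\in\mathbb R^{V+1}$ put $v=2\sqrt M\,Dw$. Then
\begin{equation}\label{eq:v}
\ip wx=8\gamma\sigma\ip v\xi,\qquad 4M\|w\|^2=\sum_{i=0}^V(1+M\pi_i)v_i^2 .
\end{equation}
For $v=(1,z)$ the sum equals $V+1+2M\le4M$, and $|\ip v\xi|\ge1/8$ in all four cases of \eqref{eq:xi}. This proves Assumption \ref{as:margin}.

Now let $\|w\|\le1$. By \eqref{eq:v}, its band is $\{|\ip v\xi|\le t/8\}$. Write $\beta$ for the mass of the band. Also by \eqref{eq:v},
\begin{equation}\label{eq:bounds}
|v_0|\le2,\qquad |v_i|\le2\sqrt M,\qquad \sum_{i\ge1}\pi_iv_i^2\le4,\qquad \E_c\ip v{a_c}^2\le72 .
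\end{equation}
The last bound uses Cauchy--Schwarz and the fact that a random literal has variable $i$ with probability at most $2\pi_i$.

Replacing $w$ by $-w$, we may assume $v_0\ge0$. If $v_0=0$, the anchor lies in the band, so $\beta\ge1/2\ge\kappa t\Delta(w)$. Assume $v_0>0$. The anchor is then classified correctly, so $\Delta(w)\le\err(w)\le p$. It therefore suffices to show
\begin{equation}\label{eq:goal}
\err(w)>\eps_0\quad\Longrightarrow\quad\beta\ge\kappa tp .
\end{equation}

Put $\hat z_i=\sign v_i$, breaking ties arbitrarily. Call variable $i$ \emph{weak} if $|v_i|\le\frac78v_0$. Call clause $c$ \emph{cut} if $v_0+\frac78\ip v{a_c}\le0$. We use three observations.
\begin{enumerate}
\item[(O1)] If $i$ is weak, then $s\mapsto v_i+sv_0$ has a root in $[-7/8,7/8]$ and slope at most $2$. So $e_i+se_0$ lies in the band with probability at least $(t/16)/(7/4)=t/28$. If $i$ is not weak, this function has sign $\hat z_i$ on the whole interval.
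\item[(O2)] If $c$ is cut, then $u\mapsto v_0+u\ip v{a_c}$ has a root in $[0,7/8]$. If also $|\ip v{a_c}|\le L$ with $L\ge1$, then $e_0+|s|a_c$ lies in the band with probability at least $t/(7L)$. If $c$ is not cut, all its points are classified correctly.
\item[(O3)] If $\hat z$ violates $c$ and no variable of $c$ is weak, then $\ip v{a_c}<-\frac{21}8v_0$. Hence $c$ is cut.
\end{enumerate}

\emph{Case (a).} If no variable is weak and no clause is cut, then $\hat z$ satisfies $F$ by (O3). So $\hat z=z$, and $\err(w)=0$ by (O1) and (O2).

If some variable $i$ is weak, then $\pi_i\ge1/(2M)$ and (O1) give $\beta\ge\frac p4\cdot\frac1{2M}\cdot\frac t{28}$. If some clause is cut, then (O2) with $L=6\sqrt M$ gives $\beta\ge\frac p4\cdot\frac1M\cdot\frac t{42\sqrt M}$. Both bounds are at least $pt/(224M^{3/2})\ge\gamma^3tp$. This proves \eqref{eq:goal}.

\emph{Case (b).} Let $\omega$ be the $\pi$-mass of the weak variables. If $\omega\ge\rho/12$, then (O1) gives
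\[
\beta\ge\frac{p\theta}2\cdot\frac\rho{12}\cdot\frac t{28}\ge\kappa tp .
\]
Suppose instead that $\omega<\rho/12$ and $\err(w)>3\theta p$. Let $d$ be the fraction of marked variables on which $\hat z$ differs from $z$. Variable and clause points have total mass $\theta p$, and at most a $2\omega$ fraction of the marked variables is weak. Therefore $\err(w)\le p(\theta+2\omega+d)$, which forces $d>\theta$.

So $\hat z$ violates clauses of mass at least $\rho$. Clauses containing a weak variable have mass at most $6\omega<\rho/2$. By (O3), the cut clauses have mass at least $\rho/2$. By \eqref{eq:bounds} and Markov's inequality, clauses with $|\ip v{a_c}|>17/\sqrt\rho$ have mass less than $\rho/4$. Applying (O2) to the remaining cut clauses gives
\[
\beta\ge\frac{p\theta}2\cdot\frac\rho4\cdot\frac{t\sqrt\rho}{119}\ge\kappa tp .
\]
This proves \eqref{eq:goal}. \done

\medskip
The next lemma turns a learner into a search algorithm. Here $H$ is the binary entropy function, $F$ has size $\poly(1/\gamma)$, and the clause distribution is uniform.

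\begin{lemma}\label{lem:sim}
Let $\alpha\in(0,1/100]$ be a rational constant, $\eps\le\alpha/2$ and $p=\eps/\alpha$. Suppose a learner succeeds on $P_F$ using time $T$, $m$ random labels and $q$ yes/no questions. Then an algorithm that is given $F$ and $J$, but not $z$, can output a list that contains $z|_J$ with probability at least $1/3$, in time
\[
2^{\,10mp+q+H(10\alpha)|J|}\cdot\poly(T,1/\gamma).
\]
The degree of the polynomial in $T$ is an absolute constant.
\end{lemma}

\noindent\textbf{Proof.}
Consider the following ideal experiment. Run the learner with correct labels and answers, and let $h$ be its predictor. For each $j\in J$, draw a fresh marked point $x=\frac14\sigma D(e_j+se_0)$ and set $\tilde z_j=\sigma h(x)$.

The number of labeled examples other than the anchor has mean $mp$, so it exceeds $10mp$ with probability at most $1/10$. A marked point has label $\sigma z_j$, and marked points have mass at least $p/2$. So if $h$ has error at most $\eps$, the fraction of $j$ with $\tilde z_j\ne z_j$ has mean at most $2\eps/p=2\alpha$, and it exceeds $10\alpha$ with probability at most $1/5$. Thus, with probability at least $2/3-1/10-1/5>1/3$, there are at most $10mp$ non-anchor labels and $\tilde z$ is within distance $10\alpha|J|$ of $z|_J$.

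All points can be sampled without knowing $z$, to whatever precision the learner reads. The anchor's label is the known sign $\sigma$. So the experiment uses $z$ only through the non-anchor labels and the $q$ answers.

The algorithm fixes its random coins and runs the experiment once for every string of $\lfloor10mp\rfloor+q$ bits. It supplies the unknown labels and answers from the string, in order, and abandons any run that needs more bits or exceeds the time limit. Each completed run contributes the Hamming ball of radius $10\alpha|J|$ around its $\tilde z$. This ball has at most $2^{H(10\alpha)|J|}$ elements. On the event above, one of the runs coincides with the ideal experiment. \done

\medskip
\noindent\textbf{Proof of the theorem.}
Take $c_0,C_0$ from Fact \ref{f:eth}, and fix $\alpha\le1/100$ with $H(10\alpha)\le c_0/2$. Let $F$ be a uniquely satisfiable 3-CNF with $N$ variables and at most $C_0N$ clauses. Put $\gamma=1/(64\lceil\sqrt{C_0N}\rceil)$. Then $M\ge C_0N$, and $\gamma^{-2}\le C_1N$ for a constant $C_1$.

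Form $P_F$ as in Lemma \ref{lem:geom}(a) with $p=\eps/\alpha$, which is allowed if $c\le\alpha/2$. It belongs to the class in the theorem, and its marginal is described explicitly by $F$.

If a learner as in the theorem existed, we could find $z$ by testing each entry of the list from Lemma \ref{lem:sim} against $F$. Since $mp\le cC_1N/\alpha$, the base-two logarithm of the running time would be at most
\[
\frac{10cC_1N}\alpha+cC_1N+\frac{c_0N}2+O(cC_1N+\log N).
\]
For small enough $c$ this is below $c_0N$ for all large $N$, contradicting Fact \ref{f:eth}. \done

\section{Proof of Theorem \ref{thm:robust}}
If ETH holds, choose $\alpha$ as in the previous proof. Otherwise put $\alpha=1/100$. Set $c=\alpha/2$, $p=\eps/\alpha$ and $\theta=\alpha/32$, so that
\begin{equation}\label{eq:slack}
4\theta p=\eps/8 .
\end{equation}
Parts (i) and (ii) each apply Lemma \ref{lem:geom}(b) with a constant $\rho$, which we may decrease so that $\rho\le\theta$. Let $\kappa_1$ be the smaller of the two resulting values of $\kappa$, and put $\kappa_0=\kappa_1/3$.

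\paragraph{Part (i).}
Let $G$ be a formula as in Fact \ref{f:eth}. Apply Fact \ref{f:pcp} with parameter $\theta$ to obtain $F$. Mark the $N$ variables of $G$, and let $z$ be any solution of $F$ that extends the unique solution of $G$. We can choose $\gamma$ with $M\ge V$ and $\gamma^{-2}=\Theta(N\log^{A_0}N)$.

By Lemma \ref{lem:geom}(b) and \eqref{eq:slack}, $P_F$ belongs to the class. With $A=A_0+1$ we have $B=o(N)$. Lemma \ref{lem:sim} would then solve $G$ in time $2^{c_0N/2+o(N)}$, contradicting Fact \ref{f:eth}.

\paragraph{Part (ii).}
Here we cannot enumerate labels. Instead we combine so many formulas that a typical one receives no label at all.

Let $\mathcal G_N$ be the set of uniquely satisfiable 3-CNFs on $N$ variables without repeated clauses. It has $2^{O(N^3)}$ members. Let $b(G)$ be the value of the first variable in the solution of $G$.

Given $G\in\mathcal G_N$, add $N$ marked variables and clauses forcing each of them to equal the first variable. Apply Fact \ref{f:pcp} with parameter $\theta/4$, and call the result a \emph{block}. For large $N$ it has size at most $N^4$. It has a solution whose marked variables all equal $b(G)$, and we fix one such solution for each $G$. There is a constant $\rho'>0$ such that any assignment that is wrong on more than a $\theta/2$ fraction of the marked variables violates a $\rho'$ fraction of the block's clauses.

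Fix an even integer $\ell\ge8/\delta$. Put $L=N^\ell$, and choose $\gamma$ so that $M=N^{\ell+4}$. For $G_1,\dots,G_L\in\mathcal G_N$, let $F$ be the conjunction of their blocks on disjoint variables. A random clause is a uniform clause of a uniform block. An assignment that is wrong on more than a $\theta$ fraction of all marked variables is wrong on more than a $\theta/2$ fraction in at least a $\theta/2$ fraction of the blocks. So Lemma \ref{lem:geom}(b) applies with $\rho=\rho'\theta/2$, and $P_F$ belongs to the class.

Suppose the learner exists, and let $\mu$ be any distribution on $\mathcal G_N$. Draw $G_1,\dots,G_L$ independently from $\mu$ and run the learner on $P_F$ to get a predictor $h$. Independently draw a uniform index $l$ and a marked point $x$ of block $l$, with sign $\sigma$. Then $x$ is a random marked point of $P_F$, so
\[
\Pr[\sigma h(x)=b(G_l)]\ge2/3-2\alpha .
\]
Every non-anchor point belongs to exactly one block. Hence block $l$ contains a labeled example with probability at most
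\[
mp/L=O\big(M^{1-\delta/2}/L\big)=O\big(N^{4-\delta(\ell+4)/2}\big)=o(1).
\]
Replace all labels in block $l$ by $+1$. For large $N$ the success probability is still at least $0.6$, and the experiment no longer uses the solution of block $l$.

The formula $G_l$ has law $\mu$ and is independent of $l$, of the other formulas and of the coins. By averaging we may fix all of these, and hard-wire them together with the solutions of the other blocks. This gives a circuit that computes $b(G)$ with probability at least $0.6$ for $G\sim\mu$. Its size is bounded by a polynomial in $N$ that does not depend on $\mu$.

By the minimax principle \cite{yao}, some distribution on such circuits is correct with probability at least $0.6$ on every $G\in\mathcal G_N$. By Hoeffding's inequality and a union bound, some majority of $O(N^3)$ of them is correct on all of $\mathcal G_N$. Renaming variables yields every bit of the solution. Fact \ref{f:vv} then gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

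\paragraph{The Gaussian kernel.}
Lemma \ref{lem:gauss} below transforms each of these distributions into one for the centered Gaussian kernel. It has $\kappa=\kappa_0$ and, by \eqref{eq:slack}, $\eps_0=\eps/8$. The new margin $\gamma'$ is a constant multiple of $\gamma$. So the hypothesis $\eps\ge\gamma'$ gives $p\ge\gamma^2$ for small $\gamma$, as the lemma requires. The transformation is efficient and does not use $z$, and constant factors in $\gamma$ affect neither argument above. \done

\section{Lemma \ref{lem:gauss}}
\begin{lemma}\label{lem:gauss}
Fix $t\in(0,1/3]$, $\theta$ and $\kappa_1\le1$. There is $r\in(0,1/2]$ with the following property. Suppose $p\ge\gamma^2$ and $P_F$ satisfies Assumption \ref{as:sep} for the linear kernel with parameters $t/2$, $\kappa_1$ and $\eps_0=3\theta p$. Map $x$ to the unit vector
\[
\tilde x=\big(x,\ \sqrt{1-\|x\|^2}\;u\big),
\]
where $u$ is an independent uniform standard basis vector of $\mathbb R^{d}$ and $d=\lceil1/(r^4p\gamma^2)\rceil$. Then the law of $(\tilde x,y)$ satisfies Assumptions \ref{as:margin} and \ref{as:sep} for the centered version of $k(\tilde x,\tilde x')=\exp(-r^2\|\tilde x-\tilde x'\|^2/2)$. The parameters are $\gamma'=re^{-r^2/2}\gamma$, $t$, $\kappa=\kappa_1/3$ and $\eps_0=4\theta p$.
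\end{lemma}

\noindent\textbf{Proof.}
Any two features are within distance $2r\le1$, so the centered features have norm at most one. On the unit sphere,
\[
k=e^{-r^2}\big(1+r^2\ip x{x'}+k_1\big),\qquad k_1=e^{r^2\ip{\tilde x}{\tilde x'}}-1-r^2\ip x{x'} .
\]
The Taylor series shows that $k_1$ is positive semidefinite. Since $k$ is a sum of three kernels, its unit ball consists of the functions
\[
f=e^{-r^2/2}\big(b+r\ip wx+g(\tilde x)\big),\qquad b^2+\|w\|^2+\|g\|_{k_1}^2\le1 .
\]
As $\E x=0$, the centered function is
\[
\bar f=re^{-r^2/2}\big(\ip wx+(g-\E g)/r\big).
\]
Taking $g=0$ and $w$ equal to the target proves Assumption \ref{as:margin} with margin $\gamma'$.

We next show that $g$ is small. Fix $x$ in the support and apply \eqref{eq:v} and \eqref{eq:bounds} with $w=x$. For this vector, $|v_0|\le2\sqrt M/(4(1+M))\le32\gamma$. Hence
\[
\E_{x'}\ip x{x'}^2=64\gamma^2\,\E\ip v{\xi'}^2\le64\gamma^2\big(2v_0^2+144p\big)=O(p\gamma^2).
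\]
If $u\ne u'$, then $|k_1|\le r^4\ip x{x'}^2$. If $u=u'$, which has probability $1/d$, then $|k_1|\le3$. For $\|g\|_{k_1}\le1$, the value $\E g^2$ is at most the norm of the integral operator of $k_1$. Schur's test therefore gives
\[
\E g^2\le\sup_{\tilde x}\E_{\tilde x'}|k_1(\tilde x,\tilde x')|=O(r^4p\gamma^2).
\]
By Chebyshev's inequality,
\[
\eta:=P\big(|g-\E g|/r>t\gamma/2\big)=O(r^2p/t^2).
\]
The implied constants are absolute. So we can choose $r$, depending only on $t,\theta,\kappa_1$, such that $4\eta/(\kappa_1t)\le\theta p$.

Put $\beta_w=P(|\ip wx|\le t\gamma/2)$ and $\beta_f=P(|\bar f|\le t\gamma')$. Then $\beta_w\le\beta_f+\eta$. Outside a set of mass $\beta_w+\eta$, the functions $\bar f$ and $\ip wx$ have the same nonzero sign. Consequently
\[
\Delta(\bar f)\le\Delta(w)+\beta_w+\eta\le3\theta p+\frac{3\beta_w}{\kappa_1t}+\eta\le4\theta p+\frac{3\beta_f}{\kappa_1t},
\]
which is Assumption \ref{as:sep}. \done

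\section{Proof of Theorem \ref{thm:round}}
Put $b^2=4\ln(1000/\eps)$ and $a=1/500$. Choose $C$ so that $\kappa\ge272000\,b^2$.

\paragraph{The operator.}
The operator $\Sigma^*=f^*\otimes f^*$ is positive semidefinite, has trace at most one, and satisfies $\ip{k_x}{\Sigma^*k_x}\ge\gamma^2$. So each update lowers $\|\Sigma-\Sigma^*\|_{\mathrm{HS}}^2$ by at least $2(\gamma^2/2)^2-\gamma^4/4=\gamma^4/4$. There are thus at most $4/\gamma^4$ updates, which bounds the running time.

For the final $\Sigma$, put $s(x)^2=\ip{k_x}{\Sigma k_x}$ and $U=\{x:s(x)^2\ge\gamma^2/2\}$. A union bound over at most $5/\gamma^4$ batches shows that $P(U^c)\le\kappa t\eps/100$ with probability at least $0.99$. Fix such a $\Sigma$.

\paragraph{Constant error.}
We have $\E\|g\|^2\le1$ and $g(x)\sim N(0,s(x)^2)$. A standard normal $Z$ satisfies $\Pr(|Z|\le u)\le0.8u$. By Markov's inequality, the bounds
\[
\|g\|\le10,\qquad P\big(x\in U,\ |g(x)|\le as(x)\big)\le0.1,\qquad P\big(x\in U,\ |g(x)|\le10t\gamma\big)\le600t
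\]
fail with probability at most $0.01$, $0.02$ and $0.02$ respectively. Fix $g$ satisfying all three.

Assumption \ref{as:sep} applied to $g/10$ gives $\Delta(g)\le\eps/8+600/\kappa+\eps/100\le0.1$. Changing the sign of $g$ if needed, assume $\err(g)\le0.1$. The set $S=\{x\in U:yg(x)>as(x)\}$ then has mass at least $3/4$.

\paragraph{Error $\eps$.}
We show that this same $g$ has error at most $\eps$. The idea is to perturb $g$ so that each point falls in the band much less often than it is misclassified. Assumption \ref{as:sep} allows this only if the error is tiny.

Let $g'\sim N(0,\Sigma)$ be independent of $g$, and put $h=g+(a/b)g'$. This function is used only in the analysis. For $x\in U$,
\[
\frac{b\,yh(x)}{a\,s(x)}\sim N(\mu(x),1),\qquad \mu(x)=\frac{b\,yg(x)}{a\,s(x)} .
\]
On $S$ we have $\mu>b$, so each point of $S$ is misclassified by $h$ with probability at most $e^{-b^2/2}$. The event $\err(h)\ge1/2$ requires errors of mass $1/4$ inside $S$. It therefore has probability at most $4e^{-b^2/2}$.

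If $\lambda_i$ are the eigenvalues of $\Sigma$, then $\E e^{\|g'\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2$. So $\|g'\|>b$ has probability at most $\sqrt2e^{-b^2/4}$.

Thus, except with probability $6e^{-b^2/4}=0.006\eps$, we have both $\|h\|\le11$ and $\Delta(h)=\err(h)$. Write $\mathcal E=\E_{g'}\err(h)$. Applying Assumption \ref{as:sep} to $h/11$ and averaging gives
\begin{equation}\label{eq:low}
\E_{g'}P\big(|h(x)|\le11t\gamma\big)\ge\kappa t\,\big(\mathcal E-\eps/8-0.006\eps\big).
\end{equation}

We now bound the left side from above. Put $\tau=8000\,tb$. Our choice of $C$ gives $17\tau b\le\kappa t/2\le1/2$. For $x\in U$ we have $11t\gamma b/(as(x))\le\tau$, so
\[
\Pr_{g'}\big(|h(x)|\le11t\gamma\big)\le\Pr(|\mu+Z|\le\tau).
\]
Let $\varphi$ be the standard normal density and $Q(u)=\Pr(Z\ge u)$. The Mills ratio bound says that $\varphi(u)\le(1+u)Q(u)$ for $u\ge0$. If $|\mu|\le2b$, then
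\[
\Pr(|\mu+Z|\le\tau)\le2\tau\varphi(\mu)e^{\tau|\mu|}\le2e\tau(1+2b)\,Q(|\mu|)\le17\tau b\,Q(\mu).
\]
If $|\mu|>2b$, the probability is at most $2\tau\varphi(b)\le\tau e^{-b^2/2}$. Since $Q(\mu(x))$ is the probability that $h$ misclassifies $x$, averaging over $x$ gives
\begin{equation}\label{eq:up}
\E_{g'}P\big(|h(x)|\le11t\gamma\big)\le\frac{\kappa t\eps}{100}+\frac{\kappa t}2\Big(\mathcal E+\frac\eps{1000}\Big).
\end{equation}
Inequalities \eqref{eq:low} and \eqref{eq:up} together give $\mathcal E\le\eps/2$.

By the symmetry of $g'$, a point misclassified by $g$ is misclassified by $h$ with probability at least $1/2$. Hence $\err(g)\le2\mathcal E\le\eps$. The sign step fails with probability at most $\eps\le0.1$, so the total failure probability is at most $0.01+0.05+0.1<1/3$. \done

\begin{thebibliography}{99}
\small
\bibitem{applebaum} B. Applebaum, B. Barak and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. \emph{FOCS}, 2008.
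\bibitem{azar} E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
\bibitem{balcan} M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. \emph{J. ACM}, 57(3), 2010.
\bibitem{bendavid} S. Ben-David, T. Lu and D. P\'al. Does unlabeled data provably help? \emph{COLT}, 2008.
\bibitem{bss} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2), 2008.
\bibitem{bennett} K. Bennett and A. Demiriz. Semi-supervised support vector machines. \emph{NIPS}, 1998.
\bibitem{blanc} G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. \emph{FOCS}, 2025.
\bibitem{bruna} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem{cikp} C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. Syst. Sci.}, 74(3), 2008.
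\bibitem{cao} X. Cao and S. Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. arXiv:2311.01435, 2023.
\bibitem{chapelle} O. Chapelle and A. Zien. Semi-supervised classification by low density separation. \emph{AISTATS}, 2005.
\bibitem{collobert} R. Collobert, F. Sinz, J. Weston and L. Bottou. Large scale transductive SVMs. \emph{JMLR}, 7, 2006.
\bibitem{daniely} A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NIPS}, 2013.
\bibitem{decatur} S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29(3), 1999.
\bibitem{dkm} I. Diakonikolas, D. Kane and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. \emph{NeurIPS}, 2020.
\bibitem{dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
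\bibitem{geng} X. Geng, B. Gu, X. Li, W. Shi, G. Zheng and H. Huang. Scalable semi-supervised SVM via triply stochastic gradients. \emph{IJCAI}, 2019. arXiv:1907.11584.
\bibitem{golovnev} A. Golovnev, D. P\'al and B. Sz\"or\'enyi. The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515, 2019.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{joachims} T. Joachims. Transductive inference for text classification using support vector machines. \emph{ICML}, 1999.
\bibitem{karnin} Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.
\bibitem{mmv} K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Bilu--Linial stable instances of max cut and minimum multiway cut. \emph{SODA}, 2014.
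\bibitem{novikoff} A. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{piccialli} V. Piccialli, J. Schwiddessen and A. Sudoso. Optimization meets machine learning: an exact algorithm for semi-supervised support vector machines. arXiv:2312.09789, 2023.
\bibitem{rigollet} P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{JMLR}, 8, 2007.
\bibitem{vv} L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.}, 47, 1986.
\bibitem{wei} C. Wei, K. Shen, Y. Chen and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. \emph{ICLR}, 2021.
\bibitem{yao} A. Yao. Probabilistic computations: toward a unified measure of complexity. \emph{FOCS}, 1977.
\end{thebibliography}

\end{document}
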